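# Interpolating TILT: Implicit importance weights of an overparameterized auxiliary model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Target-induced loss tilting (TILT), due to Yamamoto and Wainwright, corrects covariate shift through an auxiliary function that helps to fit the source labels and is penalized with strength $\lambda$ on target inputs. We ask what TILT learns when this function can interpolate, so that every predictor attains zero training loss. For minimum-norm interpolation with a Matérn kernel of smoothness $\nu$ in dimension $d>2\min\{\nu,1\}$, we show that it still minimizes a weighted risk, with weight
$$pq\,(p+\rho q)^{2\nu/d-1}.$$
Here $p$ and $q$ are the source and target densities, and $\rho$ is the ratio of target to source sample sizes. Thus $\rho$ replaces $\lambda$, and a new density factor appears. Additional unlabeled data can raise the target risk, and the method can be biased when there is no shift. With $N$ observations, the original weight returns once the weight decay is of larger order than $N^{-1-2\nu/d}$. We also prove an oracle inequality for arbitrary kernels with no entropy term for the auxiliary class, and we determine the exponent of the stochastic error for linear predictors.

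## 1 Introduction

Under covariate shift, a predictor is trained on inputs with density $p$ and evaluated on inputs with density $q$. If the predictor class is misspecified, the two densities favor different predictors, and the classical remedy is to reweight the source loss [Shi00]. Yamamoto and Wainwright [YW26] obtain such a reweighting without estimating a density ratio. Their TILT procedure fits $f+b$ to $n$ labeled source points, penalizes $b$ on $m$ unlabeled target points, and deploys $f$. Minimizing the population objective over $b$ leaves the squared error of $f$ with weight $pq/(p+\lambda q)$.

Their finite-sample theory needs the auxiliary class to have entropy much smaller than the sample size. Their high-dimensional experiment, on the other hand, fits an auxiliary network with over a million parameters to $2048$ points, with weight decay at most $10^{-5}$. A sufficiently rich class can match the residuals of *any* $f$ on the source sample while vanishing on the target sample. The TILT loss is then zero for every $f$, and the predictor is selected by the norm of the interpolating $b$.

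In this paper we identify the criterion that this norm defines. The norm is dominated by the cost of passing from a source residual to zero at a nearby target point. Accordingly, it measures the error of $f$ with a weight that records how often the two kinds of point are adjacent, and how close together they lie.

**Contributions.** Our main result (Theorem 1) gives the limiting criterion for Matérn auxiliary classes on both sides of a weight-decay threshold. Above the threshold it is the criterion of [YW26]. Below it, the weight is $pq(p+\rho q)^{2\nu/d-1}$ with $\rho=\lim m/n$, whatever the value of $\lambda$. The theorem requires no overlap condition and no smoothness of the regression function. It extends up to a constant factor to ReLU neural tangent kernels (Corollary 1). Its proof also gives the consistency of spatial generalized least squares without a nugget (Corollary 2).

We then quantify the error. Theorem 2 is an oracle inequality for any kernel, in which the auxiliary entropy is replaced by the effective rank of the inverse Gram matrix. Theorem 3 gives matching upper and lower exponents for the stochastic error of linear predictors. It also shows that some restriction on the dimension in Theorem 1 is necessary.

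**Organization.** Section 2 defines the estimator and gives an exact identity for its objective. Section 3 states the guarantees, Section 4 works through examples, and Section 5 lists what remains open. The appendices contain the proofs.

### 1.1 Related work

**Reweighting and overparameterization.** The weight in [YW26] is a relative density ratio in the sense of [YSK+11]. Explicit loss weights are known to lose their effect on interpolating models [BL19, ZDKR23], whereas subsampling can remain effective [SRKL20]. The disappearance of $\lambda$ is an instance of the first fact. The new point here is that a reweighting survives interpolation and has a closed form.

**Kernel interpolation.** In fixed dimension, Sobolev interpolants of noisy data are inconsistent [RZ19, Buc22, HHLS23]. Haas et al. [HHLS23] show that inconsistency persists up to the ridge scale that also appears in Theorem 1. These papers bound the risk of the interpolant. We discard the interpolant and need the exact first-order behavior of its norm. Our Lemma 1 develops the bump construction of [RZ19, Buc22]. Our Lemma 3 uses Poisson approximation in the manner of [PY03], together with a localization argument related to the screening effect in kriging [Ste02].

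**Partially linear models.** TILT can be read as a partially linear regression [Rob88] in which the domain label is the treatment. From this viewpoint, the factor $v(1-v)$ below is the variance weight of Angrist [Ang98], and the product bias in Theorem 3 parallels that of series estimators [DN94]. Algebraic and Gauss–Markov properties of interpolators with unpenalized coefficients are developed in [SSDS23, YS24].

The closest asymptotic result is due to Gilbert, Ogburn and Datta [GOD24]. They prove that generalized least squares with a Matérn working covariance estimates a constant slope consistently under spatial confounding. We use their idea that the inverse covariance suppresses functions of location relative to noise. Their theorem requires a positive nugget, which keeps the inverse bounded. Interpolation has no nugget, and the inverse then has heavy-tailed entries. Other infill results for regression coefficients appear in [BW24, DS25].

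## 2 Problem and method formulation

We observe independent source pairs $(x_i,y_i)_{i=1}^n$ and target inputs $(\tilde x_j)_{j=1}^m$, with inputs in $\mathbb R^d$. Write $f^*(x)=\mathbb E[Y\mid X=x]$, $\xi=Y-f^*(X)$, $\varsigma^2(x)=\mathbb E[\xi^2\mid X=x]$ and $\Delta_f=f-f^*$. The criterion of [YW26] is
$$\mathcal E_\lambda^2(f)=\int\frac{pq}{p+\lambda q}\,\Delta_f^2\,dx .$$
All such weights are set to zero where $pq=0$.

### 2.1 Interpolating TILT

Let the auxiliary class be a reproducing kernel Hilbert space $\mathcal H$ with kernel $k$ and norm $\|\cdot\|$. With weight decay $\mu>0$, the TILT objective is
$$\widehat L_\mu(f,b)=\frac1n\sum_{i=1}^n\big(f(x_i)+b(x_i)-y_i\big)^2+\frac\lambda m\sum_{j=1}^m b^2(\tilde x_j)+\mu\|b\|^2 .$$

List all $N=n+m$ inputs as $z_1,\dots,z_N$. Set $S_i=1$ for source points and $S_i=0$ for target points, and define the residual vector by $(r_f)_i=S_i(\xi_i-\Delta_f(z_i))$. Let $K=(k(z_i,z_j))_{i,j}$ be the Gram matrix, assumed invertible, and put $A=K^{-1}$. We identify a function with its vector of values at the $z_i$, and write $\|u\|_A^2=u^\top Au$. This is the least squared norm of an interpolant of $u$.

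The kernel ridge formula gives
$$J_\mu(f):=\frac1\mu\min_{b\in\mathcal H}\widehat L_\mu(f,b)=r_f^\top(K+\mu D)^{-1}r_f ,$$
where $D$ is diagonal, with entry $n$ at source points and $m/\lambda$ at target points. At $\mu=0$ the last expression becomes
$$J_0(f)=\|r_f\|_A^2=\min\big\{\|b\|^2:\ b(x_i)=y_i-f(x_i),\ b(\tilde x_j)=0\ \text{ for all } i,j\big\}. \tag{1}$$

We write $\hat f$ for a minimizer of $J_\mu$ over a class $\mathcal F$, and call the case $\mu=0$ *interpolating TILT*. Unpenalized training leads to essentially the same problem. For a linear model $f_\theta$, gradient flow in $(\theta,b)$ from the origin converges to the zero-loss pair of least norm, so it minimizes $|\theta|^2+J_0(f_\theta)$. The first term vanishes under the normalization in Theorem 1.

### 2.2 Conditional risk and implicit offset

By *pooled sampling* with ratio $\rho>0$, we mean that each of the $N$ observations independently comes from the source with probability $1/(1+\rho)$, and otherwise from the target. The density of $z_i$ and the probability $\mathbb P(S_i=1\mid z_i)$ are then
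$$g=\frac{p+\rho q}{1+\rho},\qquad v=\frac{p}{p+\rho q}.$$

**Proposition 1 (Conditional risk).** *Under pooled sampling, for any kernel, $\mathbb E[r_f\mid z]=b_f^*:=-v\Delta_f$, and*
$$\mathbb E[J_0(f)\mid z]=\sum_{i=1}^N A_{ii}\,\big[v(1-v)\Delta_f^2\big](z_i)+\|b_f^*\|_A^2+\sum_{i=1}^N A_{ii}\,[v\varsigma^2](z_i). \tag{2}$$

See Appendix A for the proof. Two features of this identity guide the analysis.

**The sample ratio sets the offset.** The function $b_f^*$ is the optimal offset of [YW26] with $\rho$ in place of $\lambda$.

**The diagonal sets the weights.** The last term in (2) does not involve $f$, and the middle term stays bounded when $b_f^*\in\mathcal H$. The first term weights each point by $A_{ii}$, the reciprocal of its leave-one-out kriging variance.

## 3 Learning-theoretic guarantees

We assume the following regularity conditions throughout:

- The densities $p$ and $q$ are bounded, and continuous almost everywhere.
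- $\|f^*\|_\infty\le B$, and $\xi$ is conditionally sub-Gaussian with variance proxy $\sigma^2$.

Unless stated otherwise, $k$ is the Matérn kernel of smoothness $\nu>0$. We normalize it so that $\mathcal H=H^s(\mathbb R^d)$ with
$$\|u\|^2=\int(1+|\omega|^2)^s|\hat u(\omega)|^2\,d\omega,\qquad s=\nu+\frac d2 .$$
The case $\nu=1/2$ is the Laplace kernel. Define
$$a=\frac{2\nu}{d},\qquad \alpha=\frac{d}{2\min\{\nu,1\}},\qquad \mathcal E_{\rm int}^2(f)=\int\frac{pq}{(p+\rho q)^{1-a}}\,\Delta_f^2\,dx .$$
The index $\alpha$ governs the tails of $A_{ii}$. It exceeds one for every $\nu$ when $d\ge3$, and for $\nu<d/2$ when $d\le2$.

**Limiting weights.** Our main result allows deterministic sample sizes.

**Theorem 1 (Two regimes).** *Let $\alpha>1$, fix $\lambda>0$, and let $N\to\infty$ with $m/n\to\rho\in(0,\infty)$. Let $\mathcal F$ be a class of bounded functions that is totally bounded in the supremum norm. The following limits hold in probability, uniformly over $f\in\mathcal F$.*

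*(a) If $\mu N^{1+a}\to0$, and in particular if $\mu=0$, then*
$$\frac{J_\mu(f)}{N^{1+a}}\longrightarrow\frac{c_{d,\nu}}{(1+\rho)^{1+a}}\Big\{\rho\,\mathcal E_{\rm int}^2(f)+\int p\,(p+\rho q)^a\varsigma^2\,dx\Big\},$$
*where $c_{d,\nu}\in(0,\infty)$ depends only on $(d,\nu)$. Hence $\mathcal E^2_{\rm int}(\hat f)\to\inf_{\mathcal F}\mathcal E^2_{\rm int}$.*

*(b) If $\mu N^{1+a}\to\infty$ and $\mu\to0$, then*
$$\mu J_\mu(f)\longrightarrow\lambda\,\mathcal E_\lambda^2(f)+\int p\,\varsigma^2\,dx .$$
*Hence $\mathcal E^2_\lambda(\hat f)\to\inf_{\mathcal F}\mathcal E^2_\lambda$.*

See Appendix B for the proof. We make two comments.

- The weight in (a) is proportional to $g\cdot v(1-v)\cdot g^a$. The first factor counts points, and the second reflects how often neighboring points belong to different domains. The third is the cost of a unit change over the local spacing $(Ng)^{-1/d}$.
- When $p$ and $q$ are fixed, the limit depends on $\lambda$ but not $\rho$ above the threshold, and on $\rho$ but not $\lambda$ below it. Insensitivity to $\lambda$ therefore need not indicate that $\lambda$ has been chosen well.

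**ReLU networks and generalized least squares.** We write $k\preceq k'$ on a set $\Omega$ if all Gram matrices on $\Omega$ are ordered in this way.

**Corollary 1 (Equivalent kernels).** *Let $\alpha>1$, and let $\mathcal F$ be as in Theorem 1. Suppose that $p,q$ are supported in $\Omega$, and that $c_1k\preceq k'\preceq c_2k$ on $\Omega$ with $c_1>0$. Under pooled sampling, interpolating TILT with kernel $k'$ satisfies*
$$\mathcal E_{\rm int}^2(\hat f)\le\frac{c_2}{c_1}\inf_{f\in\mathcal F}\mathcal E^2_{\rm int}(f)+o_P(1).$$

The neural tangent kernel of a deep ReLU network on the sphere $\mathbb S^d$ has Hilbert space $H^{(d+1)/2}(\mathbb S^d)$ [BB21, CX21, HHLS23]. Take $\Omega$ to be a ball, embedded by $x\mapsto(x,1)/|(x,1)|$. The induced space is $H^{(d+1)/2}(\Omega)$, so the corollary applies with $a=1/d$ for all $d\ge2$. The factor $c_2/c_1$ does not depend on $(p,q,\rho,\lambda)$.

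**Corollary 2 (No nugget).** *Let $\alpha>1$, and let $(z_i,T_i,Y_i)$ be i.i.d., where $z_i$ has a bounded and almost everywhere continuous density $g$. Suppose that $\mathbb E[T^4+Y^4\mid z]$ is bounded and that $\mathbb E\operatorname{Var}(T\mid z)>0$. Then, in probability,*
$$\frac{T^\top K^{-1}Y}{T^\top K^{-1}T}\longrightarrow\frac{\mathbb E[g^a(z)\operatorname{Cov}(T,Y\mid z)]}{\mathbb E[g^a(z)\operatorname{Var}(T\mid z)]}.$$

If $\mathbb E[Y\mid T,z]=\theta T+u(z)$, the limit is $\theta$. Under these conditions, the positive nugget in [GOD24] can therefore be removed. Both corollaries are proved in Appendix C.

**Oracle inequality.** For an arbitrary kernel, define the design-weighted error and the effective sample size by
$$\widehat{\mathcal E}^2(f)=\sum_{i=1}^N\frac{A_{ii}}{\operatorname{tr}A}\big[v(1-v)\Delta_f^2\big](z_i),\qquad N_{\rm eff}=\frac{\operatorname{tr}A}{\|A\|_{\rm op}} .$$

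**Theorem 2 (Non-asymptotic bound).** *Consider pooled sampling and any kernel with $K$ invertible. Suppose that $\mathcal F$ is uniformly bounded by $B$ and has a $(B/N)$-net of size $\mathcal N$ in the supremum norm. For $\epsilon,\delta\in(0,1)$, with probability at least $1-\delta$ given $z$, interpolating TILT satisfies*
$$\widehat{\mathcal E}^2(\hat f)\le(1+\epsilon)\inf_{f\in\mathcal F}\Big\{\widehat{\mathcal E}^2(f)+\frac{\|b^*_f\|_A^2}{\operatorname{tr}A}\Big\}+\frac{C(B^2+\sigma^2)}{\epsilon}\,\frac{\log(7\mathcal N/\delta)}{N_{\rm eff}},$$
*where $C$ is universal.*

See Appendix D for the proof. The bound of [YW26] contains the entropy of $\mathcal F+\mathcal B$ divided by $\lambda n$, where $\mathcal B$ is the auxiliary class. That term does not vanish when $\mathcal B$ can fit all sign patterns on the sample. Here only the entropy of $\mathcal F$ appears, and $N_{\rm eff}$ can be computed from the inputs. For Matérn kernels with $\alpha>1$, Lemmas 1 and 3 give $1/N_{\rm eff}=O_P(N^{-1+1/\alpha+\epsilon})$ for every $\epsilon>0$.

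**Rates for linear predictors.** Let $\mathcal F$ be the span of finitely many bounded functions $\phi_j$, no nontrivial combination of which vanishes almost everywhere on $\{pq>0\}$. Let $f^\circ$ minimize $\widehat{\mathcal E}^2$ over $\mathcal F$. When $\alpha>1$, Lemma 3 shows that $f^\circ$ converges to the minimizer of $\mathcal E^2_{\rm int}$. We say that $u\in H^t$ if $u$ agrees almost everywhere on $\{g>0\}$ with an element of $H^t(\mathbb R^d)$. Set
$$\kappa=\min\{1,\ (2-2/\alpha)_+\}.$$

**Theorem 3 (Sharp exponent).** *Consider interpolating TILT under pooled sampling.*

*(a) Suppose that $\alpha>1$, that $v\phi_j\in H^\gamma$ for all $j$, and that $vf^*\in H^\beta$, where $\min\{\nu,1\}<\beta\le\gamma\le s$. Then for every $\epsilon>0$,*
$$\|\hat f-f^\circ\|_\infty^2=O_P\big(N^{-\kappa+\epsilon}+N^{-2(\beta+\gamma)/d}\big).$$
*If $\alpha>2$, one may take $\epsilon=0$. If $f^*\in\mathcal F$, one may take $f^\circ=f^*$ and omit the second term.*

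*(b) Let $p=q$ be uniform on $[0,1]^d$, $\rho=1$, $f^*=0$ and $\xi\sim N(0,\sigma^2)$ with $\sigma>0$. Let $\mathcal F$ consist of the constants. For all $d$, $\nu$ and $\epsilon>0$,*
$$\liminf_{N\to\infty}\mathbb P\big(\hat f^2\ge N^{-\kappa-\epsilon}\big)>0 .$$
*If $d=1$ and $1/2<\nu<1$, then $\hat f$ does not converge to $0$ in probability.*

See Appendix E for the proof. When $d>4\min\{\nu,1\}$ and $\beta+\gamma\ge d/2$, part (a) gives the parametric rate with no tuning parameter, even though the auxiliary function fits all of the noise. For $\nu\ge1$, the exponent $\kappa$ equals $0$ in dimensions one and two, $2/3$ in dimension three, and $1$ from dimension four on.

## 4 Worked examples

**More unlabeled data can hurt.** Let $U_1,U_2$ be disjoint unit cubes, and fix $t\in(0,1/2)$. Let $p$ take the values $(1-t,t)$ on these cubes, and let $q$ take the values $(t,1-t)$. Take $f^*=\mathbf 1_{U_2}$, and let $\mathcal F$ be the constants in $[0,1]$. By Theorem 1(a), $\hat f$ converges to the constant $\theta_\rho$ given by
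$$\frac{\theta_\rho}{1-\theta_\rho}=\Big(\frac{1-t+\rho t}{t+\rho(1-t)}\Big)^{1-a}.$$
For $a<1$, this constant lies below the target optimum $1-t$ and strictly decreases in $\rho$. The limiting target risk is thus strictly increasing in $m/n$.

For instance, take the Laplace kernel with $d=10$ and $t=0.1$. The target optimum is $0.9$, and source least squares gives $0.1$. The values of $\theta_\rho$ at $\rho=0.1,\,1,\,10$ are approximately $0.80,\,0.50,\,0.20$.

**Gaussian mean shift.** Let $p=N(x_0,I)$, $q=N(0,I)$ and $a<1$. The weight is proportional to $pq(p/\rho+q)^{a-1}$, which increases to $pq^a$ as $\rho\to\infty$. After normalization, this limit is the density of
$$N\Big(\frac{x_0}{1+a},\ \frac{I}{1+a}\Big).$$
With the Laplace kernel, only a fraction $1/(d+1)$ of the mean shift is corrected in this limit.

**Bias without shift.** If $p=q$, the weight is proportional to $p^{1+a}$. Let $p$ spread mass $t$ uniformly over a small cube $U$, and mass $1-t$ over a disjoint unit cube. Take $f^*=\mathbf 1_U$ and constant predictors. The limiting odds of $\hat f$ are $(t/(1-t))^{1+a}|U|^{-a}$, which diverge as $|U|\to0$. The ratio of the limiting target excess risk to the best in the class then tends to $1/t$, which can be arbitrarily large. Source least squares is asymptotically optimal in this example.

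## 5 Discussion

An interpolating auxiliary model still reweights the source loss, but the weight is set by the sample sizes and the kernel. Theorem 1 suggests two ways to control it. One can keep the weight decay above order $N^{-1-a}$ and tune $\lambda$. Alternatively, one can interpolate and tune $m/n$ by subsampling, at the price of the factor $(p+\rho q)^a$.

Several cases remain open. We have not identified the limit when $\alpha=1$, or in the window $\mu\asymp N^{-1-a}$. Under misspecification, Theorem 3 is centered at $f^\circ$, and we give no rate for the convergence of $f^\circ$ itself. Corollary 1 covers networks only in the kernel regime and only up to a constant, so it does not describe auxiliary models that learn features.

# Appendix

## A Proof of Proposition 1

Given $z$, the entries $S_i(\xi_i-\Delta_f(z_i))$ of $r_f$ are independent. Their means are $-v\Delta_f$ and their second moments are $v(\varsigma^2+\Delta_f^2)$, evaluated at $z_i$. Hence
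$$\operatorname{Var}\big((r_f)_i\mid z\big)=\big[v(1-v)\Delta_f^2+v\varsigma^2\big](z_i). \tag{3}$$
Identity (2) follows from $\mathbb E[r^\top Ar]=\|\mathbb Er\|_A^2+\operatorname{tr}(A\operatorname{Cov}r)$, applied conditionally on $z$. ∎

## B Proof of Theorem 1

**Notation.** Put $h=N^{-1/d}$ and $G=h^{2\nu}A=N^{-a}A$. Write $|u|_s^2=\int|\omega|^{2s}|\hat u|^2$ and $\langle\omega\rangle=(1+|\omega|^2)^{1/2}$. Constants $C$ may depend on the fixed problem parameters, but not on $N$.

**Roadmap.** Lemma 1 dominates $G$ by a diagonal matrix with controlled moments. Lemma 2 removes the middle term of (2), and Lemma 3 evaluates the diagonal terms. These give part (a) under pooled sampling. Lemma 4 and a duality argument give part (b). Monotonicity then transfers both parts to deterministic sample sizes.

### B.1 Main argument

**Lemma 1 (Diagonal domination).** *Let $d$ and $\nu$ be arbitrary, and let the $z_i$ be independent with uniformly bounded densities. There are functions $M_i$ of the design such that $G\preceq\operatorname{diag}(M_1,\dots,M_N)$ and $\mathbb E[M_i^t\mid z_i]\le C_t$ for every $0<t<\alpha$. If $\nu<1$, then also $\mathbb P(M_i>x)\le Cx^{-\alpha}$.*

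By Weyl's monotonicity theorem, the ordered eigenvalues of $G$ are at most the ordered $M_i$. So for $\alpha>1$ and $1<t<\alpha$, the $M_i$ are uniformly integrable, and
$$\sum_iM_i=O_P(N),\qquad\|G\|_{\rm op}\le\max_iM_i=O_P(N^{1/t}),\qquad\|G\|_F^2\le\sum_iM_i^2=o_P(N^2). \tag{4}$$

In the next two lemmas, $\alpha>1$ and the $z_i$ are i.i.d. with a bounded, almost everywhere continuous density $g$.

**Lemma 2 (Functions of the input).** *If $u$ is bounded and measurable, then $u^\top Gu=o_P(N)$. If $u\in H^t$ with $0<t\le s$, then $u^\top Gu=O_P(N^{1-2t/d})$.*

**Lemma 3 (Law of large numbers).** *There is a constant $c_{d,\nu}\in(0,\infty)$ such that, for every bounded measurable $\psi$,*
$$\frac1N\sum_iG_{ii}\psi(z_i)\longrightarrow c_{d,\nu}\int g^{1+a}\psi\,dx\quad\text{in probability.}$$

**Lemma 4 (Eigenvalue count).** *For any design and any $\tau>0$, $R\ge1$ and $\ell\in(0,1]$, the number of eigenvalues of $K$ exceeding $\tau$ is at most*
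$$C(R/\ell)^d+\#\{i:z_i\notin[-R,R]^d\}+CN\ell^{2\nu}/\tau .$$

These lemmas are proved in Appendices B.2–B.5. In Steps 1–3 we use pooled sampling, fix $f$, and write $r=r_f$.

**Step 1: Interpolation.** Let $(z_i,T_i,T_i')$ be i.i.d., where $T_i$ and $T_i'$ have bounded conditional fourth moments. Write $T=u+\zeta$ and $T'=u'+\zeta'$, where $u,u'$ are the conditional means. Given $z$, the pairs $(\zeta_i,\zeta_i')$ are independent and centered. Expanding the first two moments gives
$$\mathbb E[\zeta^\top G\zeta'\mid z]=\sum_iG_{ii}\operatorname{Cov}(T_i,T_i'\mid z_i),\qquad\operatorname{Var}(\zeta^\top G\zeta'\mid z)\le C\|G\|_F^2. \tag{5}$$
Both $\zeta^\top G\zeta$ and $\zeta'^\top G\zeta'$ are $O_P(N)$. By Lemma 2 and the Cauchy–Schwarz inequality, every term of $T^\top GT'$ that involves $u$ or $u'$ is $o_P(N)$. Hence (4) and Lemma 3 yield
$$\frac{T^\top GT'}N=\frac1N\sum_iG_{ii}\operatorname{Cov}(T_i,T_i'\mid z_i)+o_P(1)\longrightarrow c_{d,\nu}\int g^{1+a}\operatorname{Cov}(T,T'\mid z=x)\,dx. \tag{6}$$
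Take $T=T'=r$ and use (3). Substituting the definitions of $g$ and $v$ gives the limit in part (a) for $J_0(f)/N^{1+a}=r^\top Gr/N$.

**Step 2: Small weight decay.** Let $\tau=\eta h^{2\nu}$ with $\eta=\eta_N\to0$, and set
$$G_\tau=h^{2\nu}(K+\tau I)^{-1}=G(I+\eta G)^{-1}.$$
Then $0\preceq G-G_\tau\preceq G$. Since $x\mapsto\eta x^2/(1+\eta x)$ is nondecreasing, uniform integrability gives
$$\operatorname{tr}(G-G_\tau)\le\sum_iM_i\min\{1,\eta M_i\}=o_P(N).$$
Therefore
$$\mathbb E[r^\top(G-G_\tau)r\mid z]\le C\operatorname{tr}(G-G_\tau)+(b_f^*)^\top Gb_f^*=o_P(N).$$
So $N^{-1-a}r^\top(K+\tau I)^{-1}r$ has the same limit as in Step 1.

**Step 3: Large weight decay.** Now let $\tau/h^{2\nu}\to\infty$ and $\tau/N\to0$. Set $c_i=1+\rho$ at source points and $c_i=\lambda(1+\rho)/\rho$ at target points. Define
$$V=\min_{b\in\mathcal H}\Big\{\sum_ic_i(r_i-b(z_i))^2+\tau\|b\|^2\Big\}=r^\top\big(K/\tau+\operatorname{diag}(1/c_i)\big)^{-1}r .$$
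Let $L(b)=\mathbb E[c_1(r_1-b(z_1))^2]$. Then
$$L(b)=\int\big\{p(\Delta_f+b)^2+\lambda qb^2+p\varsigma^2\big\}\,dx .$$
Pointwise minimization shows that $L$ is minimized at $b^\circ=-p\Delta_f/(p+\lambda q)$, and that $L(b^\circ)$ is the limit in part (b).

For each fixed $b\in\mathcal H$, we have $V/N\le L(b)+o_P(1)$. Since $\mathcal H$ is dense in $L^2(g)$, it follows that $V/N\le L(b^\circ)+o_P(1)$.

For the reverse bound, note that every $w\in\mathbb R^N$ satisfies
$$V\ge2w^\top r-w^\top Kw/\tau-\sum_iw_i^2/c_i .$$
The variables $w_i^\circ=c_i(r_i-b^\circ(z_i))$ are conditionally independent with bounded variances. Their conditional means equal $-\{p\Delta_f+(p+\lambda q)b^\circ\}/g=0$.

Fix $\epsilon>0$, and let $P$ project onto the eigenvectors of $K$ with eigenvalue above $\epsilon\tau$. Apply Lemma 4 with $\ell=\ell_0h$, and let first $N$, then $\ell_0$, then $R$ tend to infinity. This gives $\operatorname{rank}P=o_P(N)$. As $P$ depends only on $z$, we obtain $\mathbb E[|Pw^\circ|^2\mid z]=o_P(N)$. The choice $w=(I-P)w^\circ$ now yields
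$$\frac VN\ge\frac1N\sum_i\Big(2w_i^\circ r_i-\frac{(w_i^\circ)^2}{c_i}\Big)-\epsilon\frac{|w^\circ|^2}N-o_P(1).$$
The summands are i.i.d. and equal $c_i(r_i-b^\circ(z_i))^2+2w_i^\circ b^\circ(z_i)$, so their mean is $L(b^\circ)$. Letting $\epsilon\downarrow0$ proves that $V/N\to L(b^\circ)$.

**Step 4: Deterministic sample sizes.** For fixed $\tau$, the quantities $J_0(f)$, $V$ and
$$r^\top(K+\tau I)^{-1}r=\min_b\Big\{\|b\|^2+\tau^{-1}\sum_i(r_i-b(z_i))^2\Big\}$$
cannot decrease when observations are added.

Take infinite source and target sequences, and merge them using independent coin flips with source probability $1/(1+\rho)$. With probability tending to one, the first $n$ source and first $m$ target observations contain the first $\lfloor(1-\epsilon)N\rfloor$ merged observations, and are contained in the first $\lfloor(1+\epsilon)N\rfloor$. Letting $\epsilon\downarrow0$ transfers the limits of Steps 1–3 to the sample sizes $(n,m)$.

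In case (a), take $\tau=\mu N\max\{1,1/\lambda\}=o(h^{2\nu})$. Then $r^\top(K+\tau I)^{-1}r\le J_\mu(f)\le J_0(f)$. In case (b), take $\tau=\mu N$. Since $N/D_{ii}=(1+o(1))c_i$, we have $\mu J_\mu(f)=(1+o(1))V/N$. This proves both limits for each fixed $f$.

**Step 5: Uniformity.** The quantity $J_\mu(f)^{1/2}$ is a norm of $r_f$. Using $(K+\mu D)^{-1}\preceq A$ and Lemma 1,
$$N^{-(1+a)/2}\big|J_\mu(f)^{1/2}-J_\mu(f')^{1/2}\big|\le\|f-f'\|_\infty\Big(\frac1N\sum_iM_i\Big)^{1/2}.$$
Similarly, $\mu(K+\mu D)^{-1}\preceq D^{-1}$ shows that $(\mu J_\mu(f))^{1/2}$ is $1$-Lipschitz in $f$. Both limits are uniformly continuous on $\mathcal F$, so a finite-net argument gives uniform convergence. The statements about $\hat f$ follow. ∎

### B.2 Proof of Lemma 1

Fix a smooth function $\varphi$ with compact support in the open unit ball and $\varphi(0)=1$. We construct functions $\psi_i$ with $\psi_i(z_j)=\mathbf 1\{i=j\}$. Then $u^\top Au\le\|\sum_iu_i\psi_i\|^2$ for every $u\in\mathbb R^N$.

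*Case $\nu<1$.* Let $\delta_i=\min\{h,\frac12\min_{j\ne i}|z_j-z_i|\}$ and $\psi_i=\varphi((\cdot-z_i)/\delta_i)$. The supports are disjoint, so
$$\Big\|\sum_iu_i\psi_i\Big\|_{H^l}^2\le C\sum_i\delta_i^{d-2l}u_i^2\qquad\text{for } l=0\text{ and }l=\lceil s\rceil .$$
Both sides are squared weighted $L^2$ norms, the left side in the Fourier variable. By the Stein–Weiss theorem [BL76, §5.4], bounds for a linear map between such norms persist when the weights are interpolated geometrically. The inequality therefore holds for $l=s$, and we may take $M_i=C(h/\delta_i)^{2\nu}$.

A union bound gives $\mathbb P(\delta_i<\epsilon h\mid z_i)\le C\epsilon^d$ for $\epsilon\le1$. This implies both the tail bound and the moment bound.

*Case $\nu\ge1$.* Let $I_i=\{j\ne i:|z_j-z_i|<2h\}$, and set
$$\psi_i(x)=\varphi\Big(\frac{x-z_i}h\Big)\prod_{j\in I_i}\frac{(z_j-x)^\top(z_j-z_i)}{|z_j-z_i|^2}.$$
On the support of $\psi_i$, the $j$th affine factor is bounded by $3h/|z_j-z_i|$, and its gradient has norm $1/|z_j-z_i|$. By the Leibniz rule, the derivatives of $\psi_i$ of order $l\le\lceil s\rceil$ are bounded by
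$$Ch^{-l}(1+|I_i|)^l\prod_{j\in I_i}\frac{3h}{|z_j-z_i|}.$$
The support of $\psi_i$ meets at most $|I_i|$ other supports, and any fixed power of $1+|I_i|$ is at most $C^{|I_i|}$. The Cauchy–Schwarz inequality thus gives, for $l=0$ and $l=\lceil s\rceil$,
$$\Big\|\sum_iu_i\psi_i\Big\|^2_{H^l}\le h^{d-2l}\sum_iM_iu_i^2,\qquad M_i=C\prod_{j\in I_i}\Big(\frac{Ch}{|z_j-z_i|}\Big)^2 .$$
Hölder's inequality in the Fourier variable extends this to $l=s$. Finally, by independence,
$$\mathbb E[M_i^t\mid z_i]\le C^t\Big(1+\frac CN\int_{|y|<2}\Big(\frac C{|y|}\Big)^{2t}dy\Big)^{N-1},$$
which is bounded in $N$ when $2t<d$. ∎

### B.3 Proof of Lemma 2

For $w\in\mathcal H$, we have $w^\top Gw\le h^{2\nu}\|w\|^2=Nh^{2s}\|w\|^2$. Applying Lemma 1 to $u-w$ gives
$$\frac1N\mathbb E[u^\top Gu]\le2h^{2s}\|w\|^2+C\int(u-w)^2g\,dx .$$
The first claim follows because $\mathcal H$ is dense in $L^2(g)$. For the second, take $\hat w=\hat u\,\mathbf 1\{|\omega|\le1/h\}$. Both terms are then at most $Ch^{2t}\|u\|^2_{H^t}$. ∎

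### B.4 Proof of Lemma 3

For a locally finite set $\Pi\subset\mathbb R^d\setminus\{0\}$, define
$$\operatorname{Cap}_{R,h}(\Pi)=\inf\Big\{\int(h^2+|\omega|^2)^s|\hat w|^2:\ w\in H^s,\ w(0)=1,\ w=0\text{ on }\Pi\cup\{|y|\ge R\}\Big\}.$$
This quantity decreases to $\operatorname{Cap}_{R,0}(\Pi)$ as $h\downarrow0$. In turn, $\operatorname{Cap}_{R,0}(\Pi)$ decreases to a limit $\operatorname{Cap}(\Pi)$ as $R\to\infty$.

Let $\Pi_t$ be a Poisson process of intensity $t$, and set $c_{d,\nu}=\mathbb E\operatorname{Cap}(\Pi_1)\in[0,\infty]$. Dilating $\Pi$ by a factor $\ell$ multiplies $\operatorname{Cap}(\Pi)$ by $\ell^{-2\nu}$. Hence $\mathbb E\operatorname{Cap}(\Pi_t)=c_{d,\nu}t^a$.

The entry $A_{ii}$ is the least value of $\|u\|^2$ subject to $u(z_j)=\mathbf 1\{j=i\}$. Moreover, $w(y)=u(z_i+hy)$ satisfies
$$\int(h^2+|\omega|^2)^s|\hat w|^2=h^{2\nu}\|u\|^2. \tag{7}$$
We first condition on $z_1=x$, where $x$ is a continuity point of $g$ with $g(x)>0$.

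**Lower bound.** Take $0<t<t'<g(x)$, and a ball $U$ around $x$ on which $g\ge t'$. Choose $\chi\in C_c^\infty(U)$ with $0\le\chi\le1$ and $\chi(x)=1$. Let $\Lambda:\mathcal H\to L^2$ be the isometry with Fourier multiplier $\langle\omega\rangle^s$.

The commutator $[\Lambda,\chi]:\mathcal H\to L^2$ is compact. Indeed, in Fourier variables $[\Lambda,\chi]\Lambda^{-1}$ has an integral kernel bounded by
$$C|\hat\chi(\omega-\omega')|\,\Big|\frac{\langle\omega\rangle^s}{\langle\omega'\rangle^s}-1\Big|\le\frac{C\,\langle\omega-\omega'\rangle^{s+1}|\hat\chi(\omega-\omega')|}{\langle\omega'\rangle}.$$
Its restriction to $|\omega'|\le L$ is Hilbert–Schmidt, and the remainder has norm $O(1/L)$ by Young's inequality.

Regard $(z_j)_{j\ge2}$ as an infinite i.i.d. sequence, and let $u_N$ be the minimizer defining $A_{11}$. It lies in the closed span $\mathcal H_0$ of $\{k(\cdot,y):y\in\operatorname{supp}g\}$, and it is orthogonal to $k(\cdot,z_j)$ for $2\le j\le N$. Almost surely the $z_j$ are dense in $\operatorname{supp}g$, so these functions span a dense subspace of $\mathcal H_0$ as $N\to\infty$. Hence $u_N/\|u_N\|$ converges weakly to zero. Compactness gives, almost surely,
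$$\|\chi u_N\|\le\|\chi\Lambda u_N\|_{L^2}+\|[\Lambda,\chi]u_N\|_{L^2}\le(1+o(1))\|u_N\|. \tag{8}$$

Since $g\ge t'\mathbf 1_U$, the sample contains a $\operatorname{Bin}(N-1,t'|U|)$ number of independent uniform points of $U$. With probability tending to one, this number exceeds an independent Poisson variable of mean $Nt|U|$. So for each $N$ we can couple the sample with $\Pi_t$ such that
$$(x+h\Pi_t)\cap U\subset\{z_2,\dots,z_N\}$$
with probability tending to one. On this event, the function $y\mapsto(\chi u_N)(x+hy)$ has compact support, equals one at the origin, and vanishes on $\Pi_t$. By (7) and (8), $\operatorname{Cap}(\Pi_t)\le(1+o_P(1))G_{11}$ on the same event. Truncating, taking expectations, and letting $t\uparrow g(x)$ gives
$$\liminf_N\mathbb E[G_{11}\mid z_1=x]\ge c_{d,\nu}\,g^a(x). \tag{9}$$
Since $G_{11}\le M_1$, this also shows that $c_{d,\nu}<\infty$.

**Upper bound.** Let $\Pi^{(i)}=\{(z_j-z_i)/h:j\ne i\}$ and $F_i=\min\{\operatorname{Cap}_{R,h}(\Pi^{(i)}),L\}$. By (7), $G_{ii}\le\operatorname{Cap}_{R,h}(\Pi^{(i)})$, and so
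$$(G_{ii}-F_i)_+\le(M_i-L)_+ . \tag{10}$$
The conditional mean of the right side tends to zero as $L\to\infty$, uniformly in $N$ and $x$.

The variable $F_1$ depends only on the restriction of $\Pi^{(1)}$ to the ball of radius $R$. This restriction converges in total variation to that of $\Pi_{g(x)}$. Therefore
$$\lim_{R\to\infty}\lim_{N\to\infty}\mathbb E[F_1\mid z_1=x]=\mathbb E\min\{\operatorname{Cap}(\Pi_{g(x)}),L\}\le c_{d,\nu}\,g^a(x). \tag{11}$$
Together, (9)–(11) show that $\mathbb E[G_{11}\mid z_1=x]\to c_{d,\nu}g^a(x)$. By bounded convergence, the average in the lemma has the asserted limiting mean.

**Concentration.** By (10), $|G_{11}-F_1|\le F_1-G_{11}+2(M_1-L)_+$. Hence $\limsup_N\mathbb E|G_{11}-F_1|$ can be made arbitrarily small by choosing $L$, and then $R$, large.

For fixed $L$ and $R$, resampling one input changes only its own term in $\sum_iF_i\psi(z_i)$ and the terms within distance $Rh$ of its old or new position. The number of these terms has bounded second moment. The Efron–Stein inequality gives $\operatorname{Var}(N^{-1}\sum_iF_i\psi(z_i))=O(1/N)$. Convergence in probability follows.

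**Positivity.** Apply Lemma 4 with $\ell=\ell_0h$ and $\tau=\tau_0h^{2\nu}$, choosing $R$, $\ell_0$ and $\tau_0$ large in that order. With probability tending to one, at least $N/2$ eigenvalues of $K$ are at most $\tau$. Then $\operatorname{tr}G\ge N/(2\tau_0)$, and taking $\psi=1$ shows that $c_{d,\nu}>0$. ∎

### B.5 Proof of Lemma 4

Split $u\in\mathcal H$ into its frequencies above and below $1/\ell$. By the Cauchy–Schwarz inequality, the high-frequency part is bounded by $C\ell^\nu|u|_s$. The derivatives of order $j=\lfloor\nu\rfloor+1$ of the low-frequency part are likewise bounded by $C\ell^{\nu-j}|u|_s$.

For a cube $Q$ of side $\ell$, let $P_Qu$ be the Taylor polynomial of degree $j-1$ of the low-frequency part, taken at the center of $Q$. Then $P_Q$ is linear, and $\sup_Q|u-P_Qu|\le C\ell^\nu\|u\|$.

Cover $[-R,R]^d$ by at most $C(R/\ell)^d$ disjoint cubes of side $\ell$. Let $E:\mathcal H\to\mathbb R^N$ be the evaluation map, so that $K=EE^*$. Define $(E_1u)_i=(P_Qu)(z_i)$ if $z_i$ lies in a cube $Q$ of the cover, and $(E_1u)_i=u(z_i)$ otherwise.

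The rank of $E_1$ is at most the sum of the first two terms in the lemma, and $\|E-E_1\|_{\rm HS}^2\le CN\ell^{2\nu}$. The number of singular values of $E$ above $\sqrt\tau$ is at most $\operatorname{rank}E_1+\|E-E_1\|^2_{\rm HS}/\tau$, which proves the claim. ∎

## C Proofs of Corollaries 1 and 2

For Corollary 1, let $K'$ be the Gram matrix of $k'$, and set $G'=h^{2\nu}(K')^{-1}$. Then $G/c_2\preceq G'\preceq G/c_1$, so Lemmas 1 and 2 hold for $G'$. The first equality in (6) and Step 5 use only these two lemmas. Hence, uniformly over $\mathcal F$,
$$\frac{r_f^\top G'r_f}N=\frac1N\sum_iG'_{ii}\big[v(1-v)\Delta_f^2\big](z_i)+\frac1N\sum_iG'_{ii}[v\varsigma^2](z_i)+o_P(1).$$
The second sum does not depend on $f$. The first lies between $1/c_2$ and $1/c_1$ times the corresponding sum for $G$. By Lemma 3 and a finite-net argument, the latter converges uniformly to a positive multiple of $\mathcal E_{\rm int}^2(f)$. This proves Corollary 1.

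Corollary 2 follows by applying (6) to the numerator and the denominator. ∎

## D Proof of Theorem 2

Condition on $z$, and let $Su$ denote the vector $(S_iu_i)_i$. Define
$$X_f=\|S\Delta_f\|_A,\qquad Z_f=(S\xi)^\top A(S\Delta_f),\qquad Q_f=\mathbb E[X_f^2\mid z].$$
Then $J_0(f)=X_f^2-2Z_f+\|S\xi\|_A^2$. Proposition 1 with zero noise gives
$$Q_f=\operatorname{tr}(A)\,\widehat{\mathcal E}^2(f)+\|b_f^*\|_A^2 .$$
Set $t=\log(7\mathcal N/\delta)$ and $\eta^2=(B^2+\sigma^2)\|A\|_{\rm op}\,t$.

Talagrand's inequality [Tal96] states that a convex $L$-Lipschitz function of independent $[0,1]$-valued variables lies within $CL\sqrt t$ of its median with probability at least $1-4e^{-t}$. For a nonnegative function, it follows that the median is within $CL$ of the root mean square. We apply this to $X_f$ as a function of $S$, with $L=2B\|A\|_{\rm op}^{1/2}$.

Given $S$, the variable $Z_f$ is sub-Gaussian with variance proxy at most $\sigma^2\|A\|_{\rm op}X_f^2$. Also, $|S\xi|\le C\sigma\sqrt{Nt}$ with probability at least $1-e^{-t}$. By a union bound, with probability at least $1-\delta$, this last bound holds and every $f$ in the net satisfies
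$$|X_f-Q_f^{1/2}|\le C\eta,\qquad|Z_f|\le C\eta(X_f+\eta). \tag{12}$$

Moving $f$ by $B/N$ in the supremum norm changes $X_f$ and $Q_f^{1/2}$ by at most $B\|A\|_{\rm op}^{1/2}\le\eta$. It changes $Z_f$ by at most $\|A\|_{\rm op}|S\xi|B/\sqrt N\le C\eta^2$. So (12) holds on all of $\mathcal F$, with a larger $C$. It follows that
$$\big|J_0(f)-\|S\xi\|_A^2-Q_f\big|\le C\big(\eta Q_f^{1/2}+\eta^2\big)\le\frac\epsilon3Q_f+\frac{C'\eta^2}\epsilon .$$
Since $J_0(\hat f)\le J_0(f)$ and $(1+\epsilon/3)/(1-\epsilon/3)\le1+\epsilon$, we obtain $Q_{\hat f}\le(1+\epsilon)Q_f+3C'\eta^2/\epsilon$. Dividing by $\operatorname{tr}A$ completes the proof. ∎

## E Proof of Theorem 3

### E.1 Upper bound

The coefficient vector of $\hat f-f^\circ$ is $\Gamma^{-1}U$, where
$$\Gamma_{jl}=\frac1N(S\phi_j)^\top G(S\phi_l),\qquad U_j=\frac1N(S\phi_j)^\top Gr_{f^\circ}.$$
By (6), $\Gamma$ converges to the positive definite matrix $c_{d,\nu}\int g^{1+a}v(1-v)\phi\phi^\top$. The coefficients of $f^\circ$ depend only on $z$. They are $O_P(1)$, by Lemma 3 applied to the normal equations.

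Write $S\phi_j=v\phi_j+\zeta'$ and $r_{f^\circ}=b+\zeta$, where $b=b^*_{f^\circ}$. Then
$$NU_j=\zeta'^\top G\zeta+\zeta'^\top Gb+(v\phi_j)^\top G\zeta+(v\phi_j)^\top Gb. \tag{13}$$
The vector $b$ is a linear combination of $vf^*$ and the $v\phi_l$ with $O_P(1)$ coefficients. Lemma 2 therefore gives
$$b^\top Gb=O_P(N^{1-2\beta/d}),\qquad(v\phi_j)^\top G(v\phi_j)=O_P(N^{1-2\gamma/d}).$$

*First term.* Its conditional mean is $-\sum_iG_{ii}[v(1-v)\phi_j\Delta_{f^\circ}](z_i)$, which vanishes by the definition of $f^\circ$. By (4) and (5), its conditional variance is $O_P(\sum_iM_i^2)$. If $\alpha>2$, this is $O_P(N)$. If $\alpha\le2$, then for each $t<\alpha$,
$$\sum_iM_i^2\le\Big(\sum_iM_i^t\Big)^{2/t}=O_P(N^{2/t}).$$
In both cases the variance is $O_P(N^{2-\kappa+\epsilon})$.

*Middle terms.* These are conditionally centered. Since $|Gu|^2\le\|G\|_{\rm op}\,u^\top Gu$, their conditional variances are $O_P(N^{1/t+1-2\beta/d})$ for every $t<\alpha$. This is $O_P(N)$ for $t$ close to $\alpha$, because $1/\alpha<2\beta/d$.

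*Last term.* By the Cauchy–Schwarz inequality, it is $O_P(N^{1-(\beta+\gamma)/d})$. It vanishes when $f^\circ=f^*$.

Substituting these bounds into (13) proves part (a). ∎

### E.2 Lower bound

Here $\hat f=S^\top G(S\xi)/S^\top GS$, outside the negligible event $S=0$. Given $(z,S)$, it is a centered Gaussian variable with variance $\sigma^2W$, where
$$W=\frac{\sum_lS_l(GS)_l^2}{(S^\top GS)^2}.$$
The Cauchy–Schwarz inequality gives $W\ge1/N$, which settles the case $\alpha\ge2$. From now on, let $\alpha<2$.

**A large diagonal entry.** Let $z_i,z_j$ be the closest pair, and let $\delta$ be their distance. The birthday bound, applied to a partition of the cube into equal cells, gives $\delta=O_P(N^{-2/d})$. Let $u$ be the minimizer defining $A_{ii}$, so that $u(z_i)=1$ and $u(z_j)=0$. We use the Sobolev embedding $\|u\|_{C^{\nu'}}\le C\|u\|$, valid for non-integer $\nu'\in(0,\nu]$.

If $\nu\le1$, the embedding gives $\|u\|\ge c\,\delta^{-\nu'}$.

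If $\nu>1$, take $\nu'>1$. Every point of the cube is within distance $\bar h=O_P((\log N/N)^{1/d})$ of a design point other than $z_i$, and $u$ vanishes at those points. With supremum norms taken over the cube, we therefore have $\|u\|_\infty\le\bar h\|\nabla u\|_\infty$. The interpolation inequality $\|\nabla u\|_\infty\le C\|u\|_\infty^{1-1/\nu'}\|u\|_{C^{\nu'}}^{1/\nu'}$ then gives
$$\delta^{-1}\le\|\nabla u\|_\infty\le C\bar h^{\nu'-1}\|u\| .$$

In either case, choosing $\nu'$ close to $\nu$ shows that $G_{ii}=h^{2\nu}\|u\|^2\ge N^{1/\alpha-\epsilon}$ with probability tending to one.

**Its effect on the variance.** Given $z$ and $S_i=1$, the other labels are fair coins. Hence $(GS)_i$ is symmetric about $\{G_{ii}+(G\mathbf 1)_i\}/2$. The constant function on the cube extends to an element of $\mathcal H$, so
$$(G\mathbf 1)_i^2\le G_{ii}\,\mathbf 1^\top G\mathbf 1\le Ch^{2\nu}G_{ii}.$$
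With probability tending to one, the center of symmetry is thus at least $G_{ii}/4$. Consequently, with probability at least $1/4-o(1)$, we have $S_i=1$ and $(GS)_i\ge G_{ii}/4$. On this event, Lemma 1 gives
$$W^{1/2}\ge\frac{G_{ii}}{4\sum_lM_l}. \tag{14}$$

The moment bound in Lemma 1 implies that $\sum_lM_l=O_P(N^{\max\{1,1/\alpha\}+\epsilon})$; for $\alpha\le1$, use $(\sum_lM_l)^t\le\sum_lM_l^t$ with $t<\alpha$. So $W^{1/2}\ge N^{-\kappa/2-3\epsilon}$ with probability at least $1/4-o(1)$. As $\epsilon$ is arbitrary, the first claim of part (b) follows.

**Inconsistency.** Let $d=1$ and $1/2<\nu<1$, so that $\alpha=1/(2\nu)<1$. We may now take $\nu'=\nu$, which gives $1/G_{ii}=O_P(N^{-1/\alpha})$.

By the tail bound in Lemma 1, the probability that some $M_l$ exceeds $LN^{1/\alpha}$ is at most $CL^{-\alpha}$. The sum of the $M_l$, each truncated at this level, has mean at most $CL^{1-\alpha}N^{1/\alpha}$. Hence $\sum_lM_l=O_P(N^{1/\alpha})$.

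By (14), there is a constant $c>0$ such that $\liminf_N\mathbb P(W\ge c)>0$. Therefore $\hat f$ does not converge to zero in probability. ∎
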